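\documentclass[10pt]{article}

\usepackage{charter}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}

\def\defn{\,\triangleq\,}
\def\sgn{\mathsf{sgn}}
\def\prox{\mathsf{prox}}
\def\best{\mathsf{best}}
\def\argmin{\mathop{\mathsf{arg\,min}}}
\def\ind{\mathbb{I}}
\def\xbm{{\bm{x}}}
\def\ybm{{\bm{y}}}
\def\zbm{{\bm{z}}}
\def\ubm{{\bm{u}}}
\def\vbm{{\bm{v}}}
\def\qbm{{\bm{q}}}
\def\gbm{{\bm{g}}}
\def\Lbm{{\bm{L}}}
\def\thetabm{{\bm{\theta}}}
\def\sigmabm{{\bm{\sigma}}}
\def\xhat{{\widehat{\bm{x}}}}
\def\Fhat{{\widehat{F}}}
\def\Otil{{\widetilde{O}}}
\def\Psf{\mathsf{P}}
\def\Gsf{\mathsf{G}}
\def\Xsf{\mathsf{X}}
\def\Tsf{\mathsf{T}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\signSGD{\mathsf{signSGD}}
\def\signProx{\mathsf{signProx}}
\def\trapProx{\mathsf{trapProx}}
\def\levelProx{\mathsf{levelProx}}

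\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\Large \textsf{trapProx}: Compressed Proximal Algorithm with Near-Optimal\\ Sample Complexity for Nonconvex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\signProx$ algorithm of Xu and Kamilov treats the sum of a smooth nonconvex function and a convex regularizer that is accessible only through random proximals. It brings the $\ell_1$-norm of the gradient mapping down to $\epsilon$ with $O(\epsilon^{-4})$ proximal evaluations and $O(\epsilon^{-2})$ transmitted bits per coordinate. Variance reduction lowers the first cost to $O(\epsilon^{-3})$. We show that $\Otil(\epsilon^{-2})$ evaluations and $\Otil(\epsilon^{-1})$ bits per coordinate suffice, in logarithmically many rounds. The proof exploits the separability of the regularizer, which the original assumptions imply. Unlike those assumptions, ours allow a nonsmooth regularizer and a nonconvex term that couples all the coordinates. The method runs in polynomial time under the original assumptions, and a second method achieves the same exponents in polynomial time for coupled problems with nonnegative terms. A lower bound shows that the error attained with $N$ evaluations is optimal up to one factor of $\log N$.
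\end{abstract}

\section{Introduction}

Regularized estimation from large datasets often leads to composite problems
\begin{equation}
\min_{\xbm \in \R^n} f(\xbm) \quad\text{with}\quad f(\xbm) = d(\xbm) + r(\xbm),
\end{equation}
where $d$ is smooth but nonconvex and the convex term $r$ aggregates many components $r_1, \dots, r_K$. For large $K$, a solver may see $r$ only through the proximals
$$\prox_{\gamma r_k}(\ybm) \defn \argmin_{\xbm \in \R^n}\left\{r_k(\xbm) + \frac{1}{2\gamma}\|\xbm-\ybm\|_2^2\right\}$$
of randomly drawn components. If these are computed on another machine, two resources matter: the number of proximal evaluations and the number of transmitted bits.

Building on $\signSGD$~\cite{Bernstein2018}, Xu and Kamilov~\cite{Xu2018} proposed $\signProx$, which transmits one bit per coordinate in each iteration. They assume a variance bound $\sigma_i^2$ for each coordinate, together with
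\begin{equation}
\label{Eq:OldSmooth}
|\nabla \varphi(\xbm)_i - \nabla \varphi(\xbm')_i| \leq L_i|x_i-x_i'| \quad\text{for all } i,\ \xbm,\ \xbm' \text{ and } \varphi \in \{d, r_1, \dots, r_K\}.
\end{equation}
Their main theorem states that $T$ iterations with mini-batches of size $T$ and $\gamma = 1/(2\|\Lbm\|_1\sqrt{T})$ give
\begin{equation}
\label{Eq:OldRate}
\E\left[\frac{1}{T}\sum_{t=1}^T\|\Gsf(\xbm^{t-1})\|_1\right] \leq \frac{4}{\sqrt{T}}\left[\|\Lbm\|_1(f(\xbm^0)-f^\ast) + \|\sigmabm\|_1 + 1\right],
\end{equation}
where $\Gsf$ is the gradient mapping and $f^\ast = \inf f$. Accuracy $\epsilon$ thus costs $O(\epsilon^{-4})$ evaluations and $O(\epsilon^{-2})$ bits per coordinate.

Later work removed the large mini-batches from sign methods through error feedback~\cite{Karimireddy2019} or momentum~\cite{Sun2023}, and extended error feedback to composite objectives~\cite{Fatkhullin2021}. The sample complexity $\epsilon^{-4}$ is now known to be tight for $\signSGD$ with a constant step, even on separable functions~\cite{Tao2026}. Variance reduction improves it to $O(\epsilon^{-3})$, both without compression~\cite{Fang2018, MinibatchProx} and for sign methods~\cite{Jiang2024, Jiang2026}. This exponent is optimal for general problems with mean-squared smooth stochastic gradients~\cite{Arjevani2023}. To our knowledge, it is also the best one established for the setting of~\cite{Xu2018}.

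That setting, however, has structure that these general methods do not use. Condition~\eqref{Eq:OldSmooth} makes the $i$th partial derivative depend on $x_i$ alone, so every function in it is \emph{separable}, that is, a sum of univariate functions. In this paper, we keep the separability of the regularizer, and drop both its smoothness and the separability of $d$. Our method, called $\trapProx$, needs $\Otil(\epsilon^{-2})$ evaluations and $\Otil(\epsilon^{-1})$ bits per coordinate. With the budget used in~\eqref{Eq:OldRate}, its error is $\Otil(1/T)$ instead of $O(1/\sqrt{T})$. We also prove that no algorithm can improve the exponent of the number of evaluations. When $d$ is coupled, $\trapProx$ performs an expensive search on the server. We therefore give a second method, $\levelProx$, which replaces the search by $O(\epsilon^{-2})$ sign steps when $d$ is nonnegative and the $r_k$ are nonnegative and separable.

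Several ingredients come from earlier work. Trapping a stationary point in shrinking regions is the basis of algorithms for exact oracles in low dimension~\cite{Vavasis1993, Bubeck2020, Hollender2023, Chewi2023, Ou2026}. Piecewise linear models on successively finer grids are classical in separable convex programming~\cite{Hochbaum1990}, and server-side estimates of proximals were used to save communication in~\cite{Stathopoulos2018}. Our change of variables is a form of the forward--backward envelope~\cite{Patrinos2013, Themelis2020}, and our bit count reflects the metric entropy of convex functions~\cite{Bronshtein1976}. The lower bound adapts the use of noisy binary search~\cite{Karp2007} in~\cite{Foster2019}. The new point is that one noisy sweep along the diagonal of a box determines the objective on the whole box, well enough to halve a trap in any dimension.

\section{Main results}

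We describe the two algorithms first, and then state their guarantees and the lower bound.

\subsection{Compressed models of the regularizer}

Let $r_1, \dots, r_K$ be closed, proper, and convex, and let the index $k$ be drawn from a distribution $\thetabm$. Define the Moreau envelopes and their gradients
$$M_k(\ybm) \defn \min_{\xbm}\left\{r_k(\xbm) + \frac{1}{2\gamma}\|\xbm-\ybm\|_2^2\right\}, \qquad \gbm_k(\ybm) \defn \nabla M_k(\ybm) = \frac{\ybm - \prox_{\gamma r_k}(\ybm)}{\gamma}.$$
Each $M_k$ is convex and each $\gbm_k$ is $(1/\gamma)$-Lipschitz. Put $M \defn \E[M_k]$ and $\gbm \defn \nabla M$. As in~\cite{Xu2018}, the regularizer $r$ is the \emph{proximal average}~\cite{Bauschke2008}, the closed convex function whose Moreau envelope is $M$. It satisfies $\prox_{\gamma r} = \E[\prox_{\gamma r_k}]$. We use the same measure of stationarity as~\eqref{Eq:OldRate}.

\begin{definition}
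Let $\Psf_k(\xbm) \defn \prox_{\gamma r_k}(\xbm - \gamma\nabla d(\xbm))$ and $\Psf \defn \E[\Psf_k]$. The \emph{gradient mapping} is $\Gsf(\xbm) \defn (\xbm - \Psf(\xbm))/\gamma$.
\end{definition}

A \emph{server} has access to $d$, and a \emph{worker} draws indices and evaluates proximals. Both know the problem constants, $\xbm^0$, and $\nabla d(\xbm^0)$. We count all bits sent in either direction and divide by $n$, so one bit per coordinate is the size of one $\signProx$ message.

Both algorithms work in the variable $\ybm = \xbm - \gamma\nabla d(\xbm)$. Let $\Xsf$ denote the inverse of this map, and define
\begin{equation}
D(\ybm) \defn \max_{\xbm}\left\{d(\xbm) - \frac{1}{2\gamma}\|\xbm-\ybm\|_2^2\right\}, \qquad F \defn D + M.
\end{equation}
Lemma~\ref{Lem:Envelope} in the Appendix shows that the maximum is attained at $\Xsf(\ybm)$ and that $\nabla F(\ybm) = \Gsf(\Xsf(\ybm))$. The server computes $\Xsf(\ybm)$ by the iteration $\xbm \leftarrow \ybm + \gamma\nabla d(\xbm)$, which at least halves the error in each step. We treat this computation as exact, as is customary for proximals. When $r$ is separable, so is $M$, and we write $\gbm(\ybm)_i = g_i(y_i)$ with $g_i$ nondecreasing. Similarly, $\gbm_k(\ybm)_i = g_{k,i}(y_i)$ when $r_k$ is separable. We denote by $Q(\ybm, \rho)$ the closed $\ell_\infty$-ball with center $\ybm$ and radius $\rho$.

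Algorithm~\ref{Alg:Trap} summarizes $\trapProx$. It takes positive integers $J$ and $B$, along with the constants $L$ and $\Delta$ of Assumption~\ref{As:Main} below, and sets
\begin{equation}
\label{Eq:Params}
S \defn \left\lceil\log_2\frac{4nJ^2}{\gamma L}\right\rceil, \quad h_j \defn \frac{2^{-j}}{15J}\sqrt{\frac{\Delta}{L}}, \quad m_j \defn 2J^2-18j, \quad \Lambda \defn \frac{2n}{\gamma}, \quad U \defn 15\Lambda J^2h_0.
\end{equation}
Stage $j$ works in the box $Q_j \defn Q(\ybm^j, m_jh_j)$. Write $h = h_j$ and $m = m_j$. The \emph{knots} of coordinate $i$ are $t_l = y_i^j + lh$ for $|l| \leq m$. Given a number $s_l$ for each interval $[t_{l-1}, t_l]$, the worker performs two operations.
\begin{itemize}
\item \emph{Fit.} Form a continuous piecewise linear function with slopes $s_l$. Among the convex, $U$-Lipschitz, piecewise linear functions with the same knots, take a function $\chi$ closest to it in the supremum norm. This is a linear program.
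\item \emph{Encode.} Let $\tau = Lh/(3n)$, and partition $[-U, U]$ into bins at the points $\pm\tau(1+1/J)^p$, $p = 0, 1, \dots$. Mark the two end knots, every knot whose index is divisible by $J$, and every knot where the slope of $\chi$ changes bins. For each marked knot, send $l$ and the value $\chi(t_l)-\chi(t_0)$ rounded to the nearest multiple of $Jh\tau$.
\end{itemize}
The server interpolates the received values linearly and obtains a function $\omega_i$ on the knots.

\begin{algorithm}[t]
\caption{$\trapProx$}\label{Alg:Trap}
\begin{algorithmic}[1]
\State \textbf{input:} $\xbm^0$, $J$, and $B$; set $\ybm^0 \leftarrow \xbm^0 - \gamma\nabla d(\xbm^0)$
\For{$j = 0, \dots, S-1$, with $h = h_j$ and $m = m_j$,}
\State server sends $\ybm^j$ and a point $\vbm$ of $\nabla d(\xbm^0) + (Lh/n)\Z^n$ nearest to $\nabla D(\ybm^j)$
\State worker sets $\ubm^l \leftarrow$ mean of $\gbm_k(\ybm^j + lh\bm{1})$ over $B$ fresh indices, for each $-m < l \leq m$
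\State worker fits and encodes the slopes $s_l = u_i^l + v_i$, for each coordinate $i$
\State server forms $\Fhat(\ybm) = D(\ybm) - \vbm^\Tsf\ybm + \sum_i\omega_i(y_i)$ on the grid $\ybm^j + h\{-m, \dots, m\}^n$
\State let $\best(\zbm, p)$ denote a minimizer of $\Fhat$ over $\zbm + h\{-p, \dots, p\}^n$
\State $\zbm^0 \leftarrow \best(\ybm^j, 9)$, \quad $\zbm^1 \leftarrow \best(\zbm^0, m/2-6)$, \quad $\zbm^2 \leftarrow \best(\zbm^1, m/2-6)$
\State $\ybm^{j+1} \leftarrow \zbm^0$ if $\Fhat(\zbm^0)-\Fhat(\zbm^1) \leq \Fhat(\zbm^1)-\Fhat(\zbm^2)$, and $\ybm^{j+1} \leftarrow \zbm^1$ otherwise
\EndFor
\State \textbf{return} $\xhat = \Xsf(\ybm^S)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\levelProx$}\label{Alg:Level}
\begin{algorithmic}[1]
\State \textbf{input:} $\xbm^0$, $\epsilon$, and $\delta$; set $\ybm^0 \leftarrow \xbm^0 - \gamma\nabla d(\xbm^0)$ and $\eta \leftarrow \epsilon/(8L)$
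\State worker sends the separable convex model $\widehat{M}$ constructed in Lemma~\ref{Lem:Sketch}
\For{$t = 1, \dots, \lfloor 36L\Delta/\epsilon^2\rfloor$}
\State $\ybm^t \leftarrow$ a minimizer of $\nabla D(\ybm^{t-1})^\Tsf\ybm + \widehat{M}(\ybm)$ over $\ybm \in Q(\ybm^{t-1}, \eta)$
\State $\qbm^t \leftarrow \nabla D(\ybm^{t-1}) + \nabla\widehat{M}(\ybm^t)$; leave the loop if $\|\qbm^t\|_1 \leq \epsilon/2$
\EndFor
\State \textbf{return} $\xhat = \Xsf(\ybm^t)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{Alg:Level} summarizes $\levelProx$. The worker repeatedly draws an index $k$ and a random level, and finds by bisection where each $g_{k,i}$ crosses that level. This inspects only one bit per coordinate of each proximal. The crossings determine a single model $\widehat{M}$ for the entire run. Each subsequent step splits into $n$ scalar convex problems and satisfies
\begin{equation}
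\label{Eq:SignStep}
y_i^t = y_i^{t-1} - \eta\,\sgn(q_i^t) \quad\text{whenever } q_i^t \neq 0.
\end{equation}
It is thus an implicit version of the sign update.

\subsection{Theoretical analysis}

Throughout, $\Otil$ hides powers of the logarithms of $n$, $1/(\gamma L)$, and the relative accuracy.

\begin{assumption}
\label{As:Main}
For constants $\Delta, L > 0$ and a nonnegative vector $\sigmabm$, the following conditions hold.
\begin{enumerate}[label=(\alph*)]
\item The initial gap satisfies $f(\xbm^0)-f^\ast \leq \Delta$.
\item The function $d$ is differentiable, $\|\nabla d(\xbm)-\nabla d(\xbm')\|_1 \leq L\|\xbm-\xbm'\|_\infty$ for all $\xbm, \xbm'$, and $0 < \gamma \leq 1/(2L)$.
\item The proximal average $r$ is separable. This is the case, in particular, if every $r_k$ is separable.
\item For all $i$ and $\xbm$, we have $\E[(\Psf_k(\xbm)_i-\Psf(\xbm)_i)^2] \leq \gamma^2\sigma_i^2$.
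\end{enumerate}
\end{assumption}

\noindent
Condition (d) is the variance bound of~\cite{Xu2018}, and~\eqref{Eq:OldSmooth} implies (b) and (c) with $L = \|\Lbm\|_1$ for the step used there. Every problem covered by~\eqref{Eq:OldRate} is therefore covered here. In addition, the $r_k$ may now have kinks or take the value $+\infty$, and $d$ may couple all the coordinates.

\begin{theorem}
\label{Thm:Trap}
Let Assumption~\ref{As:Main} hold and let $J^2 \geq 18S+6$. Then the output of $\trapProx$ satisfies
$$\E\left[\|\Gsf(\xhat)\|_1\right] \leq \frac{1}{J}\left[28\sqrt{L\Delta} + \frac{48S\|\sigmabm\|_1}{\sqrt{B}}\right].$$
Every run uses $S$ rounds, at most $4SJ^2B$ proximal evaluations, and $O(JS^3)$ bits per coordinate.
\end{theorem}

\noindent
See Section~\ref{Sec:Proof1} for the proof. For $\epsilon \leq \sqrt{L\Delta}$, take the smallest admissible $J \geq 56\sqrt{L\Delta}/\epsilon$ and the smallest positive integer $B \geq (96S\|\sigmabm\|_1/(J\epsilon))^2$. The expected error is then at most $\epsilon$, at a cost of
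\begin{equation}
\Otil\left(\frac{L\Delta + \|\sigmabm\|_1^2}{\epsilon^2}\right) \text{ evaluations} \quad\text{and}\quad \Otil\left(\frac{\sqrt{L\Delta}}{\epsilon}\right) \text{ bits per coordinate}.
\end{equation}
Curvature and noise enter the first bound additively, and the number of bits does not depend on the noise. To compare with~\eqref{Eq:OldRate}, keep its step $\gamma$ and its budget of $T^2$ evaluations and $T$ bits per coordinate. Once $T$ exceeds a fixed power of $\log(2n)$ times a constant, we may take $B = 1$ and $J$ of order $T/\log^3(nT)$. The error is then $\Otil((\sqrt{L\Delta} + \|\sigmabm\|_1)/T)$.

Under~\eqref{Eq:OldSmooth}, the model $\Fhat$ is separable, and each call to $\best$ consists of $n$ scans of $O(J^2)$ numbers. The method then runs in polynomial time. For a general coupled $d$, the search may take time exponential in $n$, so Theorem~\ref{Thm:Trap} controls only evaluations and communication. The next assumption, which is natural for a loss and a penalty, lets us avoid the search.

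\begin{assumption}
\label{As:Nonneg}
In addition to Assumption~\ref{As:Main}, the following conditions hold.
\begin{enumerate}[label=(\alph*)]
\item The functions $d, r_1, \dots, r_K$ are nonnegative, and $f(\xbm^0) \leq \Delta$.
\item Every $r_k$ is separable, and a drawn index may be used for several evaluations.
\end{enumerate}
\end{assumption}

\begin{theorem}
\label{Thm:Level}
Let Assumption~\ref{As:Nonneg} hold, $0 < \epsilon \leq \sqrt{L\Delta}$, and $0 < \delta \leq 1/2$. Put $A \defn \sqrt{L\Delta} + \|\sigmabm\|_1$ and $\kappa \defn \ln(nA/(\gamma L\epsilon\delta))$. Then, with probability at least $1-\delta$, the output of $\levelProx$ satisfies
$$\|\Gsf(\xhat)\|_1 \leq \epsilon.$$
Every run uses $O(A^2\kappa^3/\epsilon^2)$ proximal evaluations, one message of $O(A\kappa^2/\epsilon)$ bits per coordinate, and at most $36L\Delta/\epsilon^2$ evaluations of $\nabla D$.
\end{theorem}

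\noindent
See Section~\ref{Sec:Proof2} for the proof.

For the lower bound, we allow any randomized algorithm that knows $d$ and has unlimited computation and communication. In each evaluation it chooses a point, together with either a fresh index or one drawn earlier. It observes the exact proximal, but not the value of the index or the distribution $\thetabm$. This model contains $\signProx$, its variance-reduced variants, and both of our methods.

\begin{theorem}
\label{Thm:Lower}
Fix $\Delta > 0$ and positive vectors $\Lbm, \sigmabm \in \R^n$. There is an $N_0$ with the following property. For every $N \geq N_0$, every $0 < \gamma \leq 1/(2\|\Lbm\|_1)$, and every algorithm making at most $N$ evaluations, there is a problem on which
$$\E\left[\|\Gsf(\xhat)\|_1\right] \geq \frac{\|\sigmabm\|_1}{12}\sqrt{\frac{\ln N}{N}}.$$
The problem has finite $K$, attains its minimum, and satisfies~\eqref{Eq:OldSmooth} and Assumption~\ref{As:Main} with $\xbm^0 = \bm{0}$.
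\end{theorem}

\noindent
See Section~\ref{Sec:Proof3} for the proof. Fix the problem constants and let $1/\gamma$ be at most polynomial in $N$. Theorem~\ref{Thm:Trap} with $B = 1$ gives the error $O(\|\sigmabm\|_1(\ln N)^{3/2}/\sqrt{N})$ for large $N$. The minimax error is therefore determined within a factor $O(\ln N)$, both under the assumptions of~\cite{Xu2018} and under ours. We do not claim optimality for the number of bits or for the dependence on $L\Delta$.

\section{Analytical illustration}

Consider robust regression with a prior built from reference signals $\bm{c}_1, \dots, \bm{c}_K$,
$$d(\xbm) = \frac{1}{2}\sum_p \ln\left(1 + (\bm{H}\xbm-\bm{b})_p^2\right), \qquad r_k(\xbm) = \lambda\|\xbm-\bm{c}_k\|_1.$$
The bound~\eqref{Eq:OldRate} does not apply, because $d$ is in general coupled and the $r_k$ are nonsmooth. Assumption~\ref{As:Nonneg} holds with $L = n\|\bm{H}\|_2^2$, $\sigma_i = \lambda$, and any $\gamma \leq 1/(2L)$. Variance reduction can be applied to $F$, but its $O(\epsilon^{-3})$ bound involves the smoothness of the $\gbm_k$, which can be of order $1/\gamma$. The $\Otil(\epsilon^{-2})$ bound of Theorem~\ref{Thm:Level} depends on $\gamma$ only logarithmically.

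This matters when the intended regularizer is the ordinary average $\E[r_k]$. The vector $\bm{s}_k = \gbm_k(\xhat-\gamma\nabla d(\xhat))$ is a subgradient of $r_k$ at $\Psf_k(\xhat)$, and
$$\Gsf(\xhat) = \nabla d(\xhat) + \E[\bm{s}_k], \qquad \xhat-\Psf_k(\xhat) = \gamma\left(\Gsf(\xhat) + \bm{s}_k - \E[\bm{s}_k]\right).$$
If $\|\Gsf(\xhat)\|_1 \leq \epsilon$, the first-order condition for $d + \E[r_k]$ thus holds to accuracy $\epsilon$, with subgradients taken within $\ell_\infty$-distance $\gamma(\epsilon+2\lambda)$ of $\xhat$. Shrinking this distance costs only logarithmic factors.

\section{Conclusion}

In the setting of $\signProx$, the optimal number of proximal evaluations is $\epsilon^{-2}$ up to logarithmic factors, and it can be reached with $\Otil(\epsilon^{-1})$ bits per coordinate. Both bounds extend to nonsmooth separable regularizers and coupled data terms. It remains open whether the remaining logarithmic gap can be closed, whether fewer bits suffice, and whether Assumption~\ref{As:Main} alone permits these bounds in polynomial time.

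\section{Appendix}

\subsection{The change of variables}

Call a function \emph{$C$-smooth} if its gradient is $C$-Lipschitz from $\ell_\infty$ to $\ell_1$. Such a function $\varphi$ satisfies
\begin{equation}
\label{Eq:Smooth}
\varphi(\ybm+\zbm) \leq \varphi(\ybm) + \nabla\varphi(\ybm)^\Tsf\zbm + \frac{C}{2}\|\zbm\|_\infty^2, \qquad \|\nabla\varphi(\ybm)\|_1^2 \leq 2C\left(\varphi(\ybm)-\inf\varphi\right).
\end{equation}
The second inequality follows by minimizing the first over $\zbm$.

\begin{lemma}
\label{Lem:Envelope}
Under Assumption~\ref{As:Main}(b) and (c), the map $\Xsf$ is a well-defined bijection of $\R^n$, the function $D$ is $2L$-smooth, and $F$ is $\Lambda$-smooth. Moreover,
$$\nabla D(\ybm) = \nabla d(\Xsf(\ybm)), \qquad \nabla F(\ybm) = \Gsf(\Xsf(\ybm)), \qquad f(\prox_{\gamma r}(\ybm)) \leq F(\ybm) \leq f(\Xsf(\ybm)).$$
Condition (a) implies $F(\ybm^0)-\inf F \leq \Delta$, and (d) is equivalent to $\mathrm{Var}(\gbm_k(\ybm)_i) \leq \sigma_i^2$ for all $i$ and $\ybm$.
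\end{lemma}

\begin{proof}
The map $\xbm \mapsto \ybm + \gamma\nabla d(\xbm)$ is a $\frac12$-contraction in $\ell_\infty$. It has a unique fixed point $\Xsf(\ybm)$, which is $2$-Lipschitz in $\ybm$. Condition (b) also makes $\nabla d$ $L$-Lipschitz in $\ell_2$, so the maximand defining $D$ is strongly concave, with maximizer $\Xsf(\ybm)$. Danskin's theorem gives $\nabla D(\ybm) = (\Xsf(\ybm)-\ybm)/\gamma = \nabla d(\Xsf(\ybm))$. Hence $D$ is $2L$-smooth, and
$$\nabla F(\ybm) = (\Xsf(\ybm)-\prox_{\gamma r}(\ybm))/\gamma = \Gsf(\Xsf(\ybm)).$$
The function $M$ is $(n/\gamma)$-smooth and $2L + n/\gamma \leq \Lambda$, so $F$ is $\Lambda$-smooth.

Substituting $\prox_{\gamma r}(\ybm)$ in the maximum defining $D$ gives the lower bound on $F$. Substituting $\Xsf(\ybm)$ in the minimum defining the Moreau envelope $M$ of $r$ gives the upper bound. These bounds imply the claim about (a). The claim about (d) follows from $\Psf_k(\Xsf(\ybm)) = \ybm-\gamma\gbm_k(\ybm)$.
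\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Trap}}
\label{Sec:Proof1}

A steep regularizer cannot be approximated uniformly on a coarse grid. We therefore compare epigraphs, allowing a small horizontal error as well as a vertical one.

\begin{definition}
Two functions, possibly with different domains, are \emph{$(a, e)$-close} if the following holds for both orderings $(\phi, \psi)$ of the pair. For every $\ybm$ in the domain of $\phi$, there is a $\ybm'$ in the domain of $\psi$ with $\|\ybm-\ybm'\|_\infty \leq a$ and $\psi(\ybm') \leq \phi(\ybm) + e$.
\end{definition}

\noindent
Three rules are immediate. First, both parameters add along a chain of close functions. Second, if univariate functions $\phi_i$ and $\psi_i$ are $(a, e_i)$-close, their separable sums are $(a, \sum_i e_i)$-close on the product domains. Third, adding to both sides a function that is $C$-Lipschitz in $\ell_\infty$ increases $e$ by at most $Ca$.

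The next two lemmas concern one coordinate in one stage.

\begin{lemma}
\label{Lem:Quad}
Let $\phi$ be convex and continuously differentiable on $[t_{-m}, t_m]$. Let $\psi$ be the continuous function with slope $\phi'(t_l)$ on each $[t_{l-1}, t_l]$ and with $\min\psi = \min\phi$. Then $\phi$ and $\psi$ are $(h, 0)$-close.
\end{lemma}

\begin{proof}
Normalize both minima to zero, and define
$$\phi_+(t) = \int_{t_{-m}}^t\max(\phi', 0), \qquad \phi_-(t) = \int_t^{t_m}\max(-\phi', 0).$$
Define $\psi_\pm$ in the same way. For $c \geq 0$, the right endpoint of the interval $\{\phi \leq c\}$ is the largest $t$ with $\phi_+(t) \leq c$. Its left endpoint is the smallest $t$ with $\phi_-(t) \leq c$. The same holds for the convex function $\psi$. We have $\phi'(t) \leq \psi'(t) \leq \phi'(t+h)$ almost everywhere, and therefore
$$\phi_+(t) \leq \psi_+(t) \leq \phi_+(t+h), \qquad \phi_-(t+h) \leq \psi_-(t) \leq \phi_-(t),$$
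where the inequalities involving $t+h$ are for $t+h \leq t_m$. Corresponding endpoints of $\{\phi \leq c\}$ and $\{\psi \leq c\}$ thus differ by at most $h$. Every point of either set is then within $h$ of the other set.
\end{proof}

\begin{lemma}
\label{Lem:Code}
Up to an additive constant, the decoded function $\omega$ on the knots is $(2h, 3Jh\tau)$-close to the fitted function $\chi$ on $[t_{-m}, t_m]$. Its description has $O(JS^2)$ bits.
\end{lemma}

\begin{proof}
Let $\bar\chi$ interpolate $\chi$ linearly between the marks. Convexity gives $\chi \leq \bar\chi$, which is one direction of closeness. For the other, every point of the interval is within $h$ of a knot $t$ where $\chi$ is no larger. If $t$ is marked, then $\bar\chi(t) = \chi(t)$. Otherwise $t$ lies strictly between consecutive marks $a < b$, where $b-a \leq Jh$ and all slopes on $[a, b]$ are in one bin. If this is the central bin, then $\bar\chi(t) \leq \chi(t) + 2Jh\tau$. If the slopes lie in $[s, (1+1/J)s]$ with $s > 0$, then
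$$\bar\chi(t-h) \leq \chi(a) + (1+1/J)s\,(t-h-a) \leq \chi(a) + s(t-a) \leq \chi(t).$$
For a negative bin, symmetrically, $\bar\chi(t+h) \leq \chi(t)$. The restriction of $\bar\chi$ to the knots is thus $(2h, 2Jh\tau)$-close to $\chi$. Rounding adds at most $Jh\tau$ to the vertical error.

By~\eqref{Eq:Params}, the numbers $n$, $J$, and $U/\tau$ are all at most $2^{O(S)}$. There are therefore $O(JS)$ bins. Since the slopes are monotone and $m \leq 2J^2$, there are $O(JS)$ marks. Each takes $O(S)$ bits, because $|\chi(t_l)-\chi(t_0)| \leq 2J^2hU$.
\end{proof}

\paragraph{Deterministic bounds.} The condition on $J$ gives $m_j \geq J^2+6$ for all $j \leq S$. All points examined by $\best$ in stage $j$ are within $(m-3)h$ of $\ybm^j$, so the algorithm is well defined. Also, $\|\ybm^{j+1}-\ybm^j\|_\infty \leq (m/2+3)h$ and the radius of $Q_{j+1}$ is $(m/2-9)h$. Hence $Q_{j+1} \subseteq Q_j$ in every run.

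For $\ybm \in Q_j$, Lemma~\ref{Lem:Envelope} gives
\begin{equation}
\label{Eq:Tilt}
\|\nabla D(\ybm)-\vbm\|_1 \leq 2Lmh + Lh \leq 5LJ^2h.
\end{equation}
By~\eqref{Eq:Smooth} and $L \leq \Lambda/4$, we have $\|\nabla F(\ybm^0)\|_1 \leq \sqrt{2\Lambda\Delta} \leq 11\Lambda Jh_0$. Since $\gbm + \vbm = \nabla F - (\nabla D-\vbm)$ and $Q_j \subseteq Q_0$, it follows that
\begin{equation}
\label{Eq:Cap}
\|\gbm(\ybm)+\vbm\|_\infty \leq 11\Lambda Jh_0 + 2\Lambda J^2h_0 + 5LJ^2h_0 \leq U \quad\text{for } \ybm \in Q_j.
\end{equation}

Each stage uses $2mB \leq 4J^2B$ evaluations. The worker sends $O(JS^2)$ bits per coordinate by Lemma~\ref{Lem:Code}. The server sends the integer vectors $(\ybm^j-\ybm^0)/h$ and $n(\vbm-\nabla d(\xbm^0))/(Lh)$. Their entries have size $2^{O(S)}$, because $\ybm^j \in Q_0$ and $\nabla d(\xbm^0) = \nabla D(\ybm^0)$. Summing over the $S$ stages gives the stated costs.

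\paragraph{Accuracy of the model.} Condition on the history before stage $j$. On $Q_j$, write $M(\ybm) + \vbm^\Tsf\ybm = \sum_i\phi_i(y_i)$, where $\phi_i' = g_i + v_i$. Let $\psi_i$ be the function that Lemma~\ref{Lem:Quad} associates with $\phi_i$. By separability, $\E[u_i^l] = g_i(t_l)$. Up to a constant, the function with slopes $u_i^l + v_i$ differs from $\psi_i$ in the supremum norm by at most
$$e_i \defn h\max_{-m < p \leq m}\left|\sum_{l=-m+1}^{p}\left(u_i^l-g_i(t_l)\right)\right|.$$
The summands are independent and centered, with variance at most $\sigma_i^2/B$. Doob's $L^2$ inequality gives
$$\E[e_i] \leq 2h\sigma_i\sqrt{2m/B} \leq 4Jh\sigma_i/\sqrt{B}.$$
The function $\psi_i$ is convex, and it is $U$-Lipschitz by~\eqref{Eq:Cap}. Its vertical translates are thus candidates in the fit, so $\chi_i$ is within $2e_i$ of one of them.

Lemmas~\ref{Lem:Quad} and~\ref{Lem:Code} now show that, up to a constant, $\omega_i$ and $\phi_i$ are $(3h,\, 2e_i + JLh^2/n)$-close. Sum over $i$ and add $D(\ybm)-\vbm^\Tsf\ybm$, whose Lipschitz constant is bounded in~\eqref{Eq:Tilt}. Up to a constant, $\Fhat$ on its grid and $F$ on $Q_j$ are then $(3h, E_j)$-close, where
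\begin{equation}
\label{Eq:ModelError}
E_j \defn 16LJ^2h_j^2 + 2\sum_i e_i, \qquad \frac{\E[E_j]}{h_j} \leq 16LJ^2h_j + \frac{8J\|\sigmabm\|_1}{\sqrt{B}}.
\end{equation}
The constant does not affect the algorithm, so we absorb it into $\Fhat$.

\paragraph{Halving the trap.} Define the gap
$$\Gamma_j \defn \min_{Q(\ybm^j, 6h_j)}F - \min_{Q_j}F,$$
and note that $\Gamma_0 \leq \Delta$. Closeness gives
$$\Fhat(\zbm^0) \leq \min_{Q(\ybm^j, 6h)}F + E_j, \qquad \Fhat(\zbm^2) \geq \min_{Q_j}F - E_j.$$
The two decreases compared by the algorithm thus sum to at most $\Gamma_j + 2E_j$, and the algorithm selects the smaller one. If $\mu$ denotes the minimum of $\Fhat$ over the grid points of $Q(\ybm^{j+1}, (m/2-6)h)$, this means that
$$\Fhat(\ybm^{j+1}) - \mu \leq \Gamma_j/2 + E_j.$$
A second use of closeness gives
$$\min_{Q(\ybm^{j+1}, 3h)}F \leq \Fhat(\ybm^{j+1}) + E_j, \qquad \min_{Q(\ybm^{j+1}, (m/2-9)h)}F \geq \mu - E_j.$$
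These two radii equal $6h_{j+1}$ and $m_{j+1}h_{j+1}$. Hence $\Gamma_{j+1} \leq \Gamma_j/2 + 3E_j$, or equivalently
$$\Gamma_{j+1}/h_{j+1} \leq \Gamma_j/h_j + 6E_j/h_j.$$
Summing over $j$ and using~\eqref{Eq:ModelError} with $\sum_j h_j \leq 2h_0$, we obtain
\begin{equation}
\label{Eq:Slope}
\frac{\E[\Gamma_S]}{J^2h_S} \leq \frac{\Delta}{J^2h_0} + 192Lh_0 + \frac{48S\|\sigmabm\|_1}{J\sqrt{B}}.
\end{equation}

\paragraph{From the gap to the gradient.} We use the argument behind Ekeland's principle~\cite{Ekeland1974}. Let $\zbm$ minimize $F$ over $Q(\ybm^S, 6h_S)$, and take any $s > \Gamma_S/(J^2h_S)$. The boundary of $Q_S$ is at distance at least $(m_S-6)h_S \geq J^2h_S$ from $\zbm$. On that boundary, $F(\ybm) + s\|\ybm-\zbm\|_\infty$ therefore exceeds $F(\zbm)$. Its minimum over $Q_S$ is thus attained at an interior point, where $\|\nabla F\|_1 \leq s$. Letting $s$ decrease to its bound and using the smoothness of $F$, we get
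$$\|\Gsf(\xhat)\|_1 = \|\nabla F(\ybm^S)\|_1 \leq \frac{\Gamma_S}{J^2h_S} + 2\Lambda J^2h_S \leq \frac{\Gamma_S}{J^2h_S} + Lh_0,$$
where the last step uses the choice of $S$. Finally, $\Delta/(J^2h_0) + 193Lh_0 = (15 + 193/15)\sqrt{L\Delta}/J \leq 28\sqrt{L\Delta}/J$. Together with~\eqref{Eq:Slope}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{Thm:Level}}
\label{Sec:Proof2}

Under Assumption~\ref{As:Nonneg}, we have $M \geq 0$, $D \geq d \geq 0$, and $F(\ybm^0) \leq \Delta$. In this subsection, put
$$\alpha = \frac{\epsilon}{48A}, \qquad \tau = \frac{A}{n}, \qquad R = \frac{5\Delta}{\epsilon}, \qquad I_i = [y_i^0-R, y_i^0+R], \qquad w_i(t) = \tau + \sigma_i + |g_i(t)|.$$

\begin{lemma}
\label{Lem:Sketch}
With $O(\kappa^3/\alpha^2)$ evaluations and $O(\kappa^2/\alpha)$ bits per coordinate, the worker can describe continuous nondecreasing functions $\widehat{g}_i$ such that, with probability at least $1-\delta$,
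\begin{equation}
\label{Eq:Relative}
|\widehat{g}_i(t)-g_i(t)| \leq \alpha w_i(t) \quad\text{for all } i \text{ and } t \in I_i.
\end{equation}
We define $\widehat{M}(\ybm) \defn \sum_i\int_{y_i^0}^{y_i}\widehat{g}_i$.
\end{lemma}

\begin{proof}
Since $M \geq 0$, $M(\ybm^0) \leq \Delta$, and $\gbm$ is $(1/\gamma)$-Lipschitz, we have $\|\gbm(\ybm^0)\|_2 \leq \sqrt{2\Delta/\gamma}$. Thus $w_i \leq W \defn 2A + \sqrt{2\Delta/\gamma} + R/\gamma$ on $I_i$. Set $\beta = \alpha/8$, $V = W/\beta$, and $Z = 2\ln(1+V/\tau)$. Place on each $I_i$ a uniform grid of $P = \lceil 2R/(\gamma\beta\tau)\rceil + 1$ points that includes the endpoints. Both $Z$ and $\ln P$ are $O(\kappa)$.

Draw $k \sim \thetabm$ and, independently, a level $u \in [-V, V]$ with density $1/(Z(\tau+|u|))$. Define
$$Y_i(t) = Z(\tau+|u|)\left(\ind[g_{k,i}(t) > u] - \ind[u < 0]\right).$$
This function is nondecreasing and has at most one jump. Bisection finds all its grid values in $O(\ln P)$ steps. Because $r_k$ is separable, one proximal evaluation advances all $n$ bisections at once.

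Given $k$, the mean of $Y_i(t)$ is $g_{k,i}(t)$ clipped to $[-V, V]$, and its second moment is at most $Z(\tau+|g_{k,i}(t)|)^2/2$. Minkowski's inequality gives $\E[(\tau+|g_{k,i}(t)|)^2] \leq w_i(t)^2$. Therefore
$$|\E[Y_i(t)]-g_i(t)| \leq \frac{\E[g_{k,i}(t)^2]}{V} \leq \beta w_i(t), \qquad \E[Y_i(t)^2] \leq \frac{Z}{2}w_i(t)^2.$$
We now use the median of means~\cite{Nemirovsky1983}. By Chebyshev's inequality, an average of $\lceil 2Z/\beta^2\rceil$ independent copies is within $2\beta w_i(t)$ of $g_i(t)$ with probability at least $3/4$. Take the pointwise median of independent such averages, their number being the smallest odd integer above $8\ln(nP/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the median has this accuracy at all grid points of all coordinates. It is nondecreasing in $t$, and it costs $O(\kappa^3/\beta^2)$ evaluations.

Clip the median to $[-W, W]$, which cannot increase its error. Then round it toward zero onto the set $\{\pm\tau((1+\beta)^p-1) : p = 0, 1, \dots\}$. This preserves monotonicity and changes a value $z$ by at most $\beta(\tau+|z|)$. On the event above, the error at the grid points is now at most $4\beta w_i(t)$. There are $O(\kappa/\beta)$ possible values. The worker sends the first grid point at which each is reached, using $O(\kappa^2/\beta)$ bits.

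Let $\widehat{g}_i$ be the linear interpolant. On a grid cell, $g_i$ varies by at most $\beta\tau \leq \beta w_i(t)$. The error at any $t \in I_i$ is hence at most $(4\beta(1+\beta)+\beta)w_i(t) \leq \alpha w_i(t)$.
\end{proof}

The costs in the theorem follow from the lemma. All steps stay in $Q(\ybm^0, R)$, since $36\eta L\Delta/\epsilon^2 \leq R$. Assume~\eqref{Eq:Relative}, and consider a step from a point $\ybm$ with $F(\ybm) \leq \Delta$ to $\ybm^+$, with residual $\qbm$. Since $D \geq 0$ everywhere and $D(\ybm) \leq \Delta$, inequality~\eqref{Eq:Smooth} gives $\|\nabla D(\ybm)\|_1 \leq 2\sqrt{L\Delta}$. Let $e = \|\nabla\widehat{M}(\ybm^+)-\gbm(\ybm^+)\|_1$. Then $\|\gbm(\ybm^+)\|_1 \leq e + \|\qbm\|_1 + 2\sqrt{L\Delta}$, so summing~\eqref{Eq:Relative} over $i$ gives $e \leq \alpha(3A + \|\qbm\|_1 + e)$. As $\alpha \leq 1/48$,
$$e \leq 2\alpha(3A + \|\qbm\|_1) \leq \frac{\epsilon}{8} + \frac{\|\qbm\|_1}{24}.$$

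If $\|\qbm\|_1 \leq \epsilon/2$, the algorithm stops with
$$\|\Gsf(\xhat)\|_1 = \|\nabla F(\ybm^+)\|_1 \leq \|\qbm\|_1 + e + 2L\eta \leq \frac{43}{48}\epsilon.$$
Otherwise, the optimality condition~\eqref{Eq:SignStep} gives $\qbm^\Tsf(\ybm^+-\ybm) = -\eta\|\qbm\|_1$. By the smoothness of $D$ and the convexity of $M$,
\begin{align*}
F(\ybm^+)-F(\ybm) &\leq [\nabla D(\ybm) + \gbm(\ybm^+)]^\Tsf(\ybm^+-\ybm) + L\eta^2 \\
&\leq -\eta\left(\|\qbm\|_1 - e - L\eta\right) \leq -\frac{11}{48}\eta\epsilon \leq -\frac{\epsilon^2}{35L}.
\end{align*}
In particular, the bound $F \leq \Delta$ is preserved. Since $F \geq 0$, at most $35L\Delta/\epsilon^2$ steps can fail the stopping test. The test thus succeeds within $35L\Delta/\epsilon^2 + 1 \leq 36L\Delta/\epsilon^2$ steps. \qed

\subsection{Proof of Theorem~\ref{Thm:Lower}}
\label{Sec:Proof3}

Let $m = \lceil N^{1/4}\rceil$ and $\beta = \sqrt{\ln m/(8N)}$, with $N$ large enough that $m \geq 16$. Put $\lambda_i = L_i/4$ and $b_i = 2\sigma_i/\lambda_i$.

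\paragraph{The problems.} An index $k$ is an array of signs $k_{i,l} \in \{-1, 1\}$, for $1 \leq i \leq n$ and $0 \leq l \leq m$. Let $\phi_{k,i}$ interpolate linearly the values $\sigma_ik_{i,l}$ at the points $lb_i$, and extend it by constants outside $[0, mb_i]$. This function is $\lambda_i$-Lipschitz, so
$$g_{k,i}(t) = \lambda_it + \phi_{k,i}(t)$$
has slopes in $[0, L_i/2]$. The map $t \mapsto t-\gamma g_{k,i}(t)$ is then a bijection with slopes at least $3/4$. Define $r_k(\xbm) = \sum_i r_{k,i}(x_i)$ through
$$r_{k,i}'(t-\gamma g_{k,i}(t)) = g_{k,i}(t).$$
This function is convex, satisfies~\eqref{Eq:OldSmooth}, and has the prescribed Moreau gradient $\gbm_k$. The function
$$d(\xbm) = -\sum_i\frac{\lambda_ix_i^2}{2(1-\gamma\lambda_i)}$$
also satisfies~\eqref{Eq:OldSmooth}, and $\nabla D(\ybm)_i = -\lambda_iy_i$. Hence $\nabla F(\ybm)_i = \E[\phi_{k,i}(y_i)]$. The variance bound holds because $|\phi_{k,i}| \leq \sigma_i$.

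For a hidden vector $\bm{a} \in \{1, \dots, m\}^n$, let the signs be independent under $\thetabm$, with mean $-\beta$ for $l < a_i$ and mean $\beta$ for $l \geq a_i$. Then
\begin{equation}
\label{Eq:Hard}
\nabla F(\ybm)_i = -\beta\sigma_i \ \text{ if } y_i \leq (a_i-1)b_i, \qquad \nabla F(\ybm)_i = \beta\sigma_i \ \text{ if } y_i \geq a_ib_i,
\end{equation}
and this derivative is linear in between. Thus $F$ has a minimizer $\ybm^\ast$ with $0 \leq y_i^\ast \leq mb_i$. By Lemma~\ref{Lem:Envelope}, $f$ attains its minimum $f^\ast = F(\ybm^\ast)$ at $\prox_{\gamma r}(\ybm^\ast)$. The solution $\ybm'$ of $\prox_{\gamma r}(\ybm') = \bm{0}$ satisfies $|y_i'| \leq \gamma\sigma_i/(1-\gamma\lambda_i) \leq b_i$. Therefore
$$f(\bm{0})-f^\ast \leq F(\ybm')-F(\ybm^\ast) \leq \beta(m+1)\sum_i\sigma_ib_i.$$
The right side tends to zero as $N$ grows and does not depend on $\gamma$. It is thus at most $\Delta$ for $N \geq N_0$.

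\paragraph{The information bound.} Draw $\bm{a}$ uniformly and fix $i$. Condition on the random seed of the algorithm, on the other entries of $\bm{a}$, and on the other rows of every drawn array. All of these are independent of $a_i$. One evaluation depends on at most two signs in row $i$. The run can therefore be simulated by adaptively reading at most $2N$ distinct signs, and we pad the sequence to length $2N$ with fair coins.

Given $a_i$ and the past, each newly read sign has mean at most $\beta$ in absolute value. Its Kullback--Leibler divergence from a fair sign is thus at most $\beta^2$. By the chain rule, for each value of $a_i$, the law of the whole sequence has divergence at most $2N\beta^2 = \frac14\ln m$ from the uniform law. This also bounds the mutual information between $a_i$ and the sequence. By Fano's inequality, any guess of $a_i$ is correct with probability at most
$$\frac{\frac14\ln m + \ln 2}{\ln m} \leq \frac12.$$

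With probability at least $1/2$, the $i$th entry of $\xhat-\gamma\nabla d(\xhat)$ therefore lies outside $((a_i-1)b_i, a_ib_i)$. In that case $|\Gsf(\xhat)_i| = \beta\sigma_i$ by~\eqref{Eq:Hard}. Summing over $i$ and using $\ln m \geq \frac14\ln N$, we obtain
$$\E\left[\|\Gsf(\xhat)\|_1\right] \geq \frac{\beta}{2}\|\sigmabm\|_1 \geq \frac{\|\sigmabm\|_1}{12}\sqrt{\frac{\ln N}{N}}$$
on average over $\bm{a}$. The same bound then holds for at least one $\bm{a}$. \qed

\begin{thebibliography}{99}

\bibitem{Bernstein2018}
J.~Bernstein, Y.-X. Wang, K.~Azizzadenesheli, and A.~Anandkumar, ``signSGD: Compressed optimisation for non-convex problems,'' in {\em Proc. ICML}, 2018.

\bibitem{Xu2018}
X.~Xu and U.~S. Kamilov, ``signProx: One-bit proximal algorithm for nonconvex stochastic optimization,'' arXiv:1807.08023, 2018.

\bibitem{Karimireddy2019}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi, ``Error feedback fixes SignSGD and other gradient compression schemes,'' in {\em Proc. ICML}, 2019.

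\bibitem{Sun2023}
T.~Sun, Q.~Wang, D.~Li, and B.~Wang, ``Momentum ensures convergence of SIGNSGD under weaker assumptions,'' in {\em Proc. ICML}, 2023.

\bibitem{Fatkhullin2021}
I.~Fatkhullin, I.~Sokolov, E.~Gorbunov, Z.~Li, and P.~Richt\'arik, ``EF21 with bells \& whistles: Six algorithmic extensions of modern error feedback,'' arXiv:2110.03294, 2021.

\bibitem{Tao2026}
H.~Tao, D.~Yu, and L.~Zhang, ``When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds,'' arXiv:2605.06615, 2026.

\bibitem{Fang2018}
C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in {\em Proc. NeurIPS}, 2018.

\bibitem{MinibatchProx}
``Implicit variance reduction via algorithmic stability: Minibatch-prox for nonconvex stochastic optimization,'' arXiv:2612.46078.

\bibitem{Jiang2024}
W.~Jiang, S.~Yang, W.~Yang, and L.~Zhang, ``Efficient sign-based optimization: Accelerating convergence via variance reduction,'' in {\em Proc. NeurIPS}, 2024.

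\bibitem{Jiang2026}
W.~Jiang, Z.~Li, and L.~Zhang, ``Revisiting distributed sign-based variance reduction,'' arXiv:2609.18656, 2026.

\bibitem{Arjevani2023}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' {\em Math. Program.}, vol.~199, 2023.

\bibitem{Vavasis1993}
S.~A. Vavasis, ``Black-box complexity of local minimization,'' {\em SIAM J. Optim.}, vol.~3, 1993.

\bibitem{Bubeck2020}
S.~Bubeck and D.~Mikulincer, ``How to trap a gradient flow,'' in {\em Proc. COLT}, 2020.

\bibitem{Hollender2023}
A.~Hollender and M.~Zampetakis, ``The computational complexity of finding stationary points in non-convex optimization,'' in {\em Proc. COLT}, 2023.

\bibitem{Chewi2023}
S.~Chewi, S.~Bubeck, and A.~Salim, ``On the complexity of finding stationary points of smooth functions in one dimension,'' in {\em Proc. ALT}, 2023.

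\bibitem{Ou2026}
W.~Ou, A.~Paudice, and X.~Wang, ``Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization,'' arXiv:2612.42959.

\bibitem{Hochbaum1990}
D.~S. Hochbaum and J.~G. Shanthikumar, ``Convex separable optimization is not much harder than linear optimization,'' {\em J. ACM}, vol.~37, 1990.

\bibitem{Stathopoulos2018}
G.~Stathopoulos and C.~N. Jones, ``Communication reduction in distributed optimization via estimation of the proximal operator,'' arXiv:1803.07143, 2018.

\bibitem{Patrinos2013}
P.~Patrinos and A.~Bemporad, ``Proximal Newton methods for convex composite optimization,'' in {\em Proc. IEEE CDC}, 2013.

\bibitem{Themelis2020}
A.~Themelis, B.~Hermans, and P.~Patrinos, ``A new envelope function for nonsmooth DC optimization,'' in {\em Proc. IEEE CDC}, 2020.

\bibitem{Bronshtein1976}
E.~M. Bronshtein, ``$\varepsilon$-entropy of convex sets and functions,'' {\em Siberian Math. J.}, vol.~17, 1976.

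\bibitem{Karp2007}
R.~M. Karp and R.~Kleinberg, ``Noisy binary search and its applications,'' in {\em Proc. SODA}, 2007.

\bibitem{Foster2019}
D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth, ``The complexity of making the gradient small in stochastic convex optimization,'' in {\em Proc. COLT}, 2019.

\bibitem{Bauschke2008}
H.~H. Bauschke, R.~Goebel, Y.~Lucet, and X.~Wang, ``The proximal average: Basic theory,'' {\em SIAM J. Optim.}, vol.~19, 2008.

\bibitem{Ekeland1974}
I.~Ekeland, ``On the variational principle,'' {\em J. Math. Anal. Appl.}, vol.~47, 1974.

\bibitem{Nemirovsky1983}
A.~S. Nemirovsky and D.~B. Yudin, {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\end{thebibliography}
\end{document}
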